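# ALTERNATE ROUTES IN MULTICOMMODITY FLOWS WITH SEVERAL INPUTS

Claude

*Autonomous unpublished manuscript*

## Abstract

Gallager showed that in a network of $n$ nodes and $L$ links, any loopfree aggregate flow can be realized with at most $L-n$ alternate route links. We determine how far this extends when one routing must serve $T$ different inputs. The bound fails already for $T=2$: there are networks with fewer than $4n$ links that require $n^2/8$ alternate route links. In general, $T$ loopfree flows produced by one routing can be reproduced with an average number of next hops at most $T$ times Gallager's bound. For fixed $T$ and $n\ll L\ll n^2$, we show that the factor $T$ is asymptotically exact.

We then allow the link capacities to be exceeded by a factor $1+\varepsilon$. If the given routing is acyclic, and the total input is at most polynomially larger than the least positive capacity, then $TL\cdot\mathrm{poly}(1/\varepsilon,\log TL)$ alternate route links suffice. For even $T$ and small $\varepsilon$, a number of order $TL/\sqrt\varepsilon$ can be necessary under the same assumptions.

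## Introduction

The fractions in which a node divides its traffic are usually held fixed while the inputs vary. Gallager [1] proved that very little dividing is needed for any one input. We ask how much is needed when the same fractions must give acceptable link flows for several inputs.

Consider a strongly connected network with $n\ge2$ nodes and $L$ directed links. An input $r$ specifies the traffic $r_i(j)\ge0$ entering at $i$ for each destination $j\neq i$. We use the routing variables of [2].

> **Definition:** A *routing* $\phi$ consists of numbers $\phi_{ik}(j)\ge0$, one for each link $(i,k)$ and each $j\ne i$, with $\sum_k\phi_{ik}(j)=1$. The link is *used for $j$* if $\phi_{ik}(j)>0$. Every node must have a path to $j$ along links used for $j$. The routing is *acyclic* if, for each $j$, these links contain no directed cycle.

Traffic for $j$ follows a Markov chain that is absorbed at $j$. The equations

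$$t_i(j)=r_i(j)+\sum_{l\ne j}t_l(j)\phi_{li}(j)\tag{1}$$

therefore have a unique solution. The flows are $f_{ik}(j)=t_i(j)\phi_{ik}(j)$. The aggregate flow $F(\phi,r)$ has components $\sum_jf_{ik}(j)$ and is linear in $r$. We say that $\phi$ carries the inputs $r^1,\dots,r^T$ *within* a vector $C\ge0$ if $F(\phi,r^\tau)\le C$ for every $\tau$.

Let $\alpha_i(j)$ be the number of links out of $i$ used for $j$. The number of *alternate route links* and the average number of next hops are

$$A(\phi)=\sum_{i\ne j}(\alpha_i(j)-1),\qquad \bar\alpha(\phi)=1+\frac{A(\phi)}{n(n-1)}.$$

An aggregate flow is *loopfree* for $r$ if no other feasible aggregate flow for $r$ lies componentwise below it. Theorem 6 of [1] says that a loopfree flow can be realized with

$$A\le L-n,\qquad\text{that is,}\qquad \bar\alpha\le1+\frac{L-n}{n(n-1)}.\tag{2}$$

Each input imposes $L$ link constraints, so one might expect about $TL$ alternate route links to suffice for $T$ inputs. For exact realization of loopfree flows this is false. When $T\ge2$ is fixed and $n\ll L\ll n^2$, the worst case is $(T-1+o(1))n^2$ (Theorems 2 and 3). For approximate realization of an acyclic routing, with a polynomial range of capacities, the expectation is correct up to logarithms and a power of the tolerance (Theorem 4). Some such power is unavoidable (Theorem 1). Both lower bounds apply to all routings, acyclic or not.

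Routing by destination with several inputs was studied by Zhang et al. [3], who showed that cycles can be useful and that feasibility is NP-hard. The counterpart of (2) for constrained Markov decision processes allows one extra action per constraint, for a single initial distribution [4]. The closest precedent for the number $T$ is due to Montúfar and Rauh [5]. For a single reward, they show that an optimal memoryless policy needs at most $k$ actions at an observation consistent with $k$ states. Here $TL$ flows must be controlled at once, and a lower bound must force splitting at nearly all $n^2$ pairs $(i,j)$ with far fewer constraints. To our knowledge the bounds below have not appeared in the literature.

Two preliminary facts will be needed. Let $d$ be a vector of positive link lengths and let $D_i(j)$ be the corresponding distances. Any flow $f$, even a signed one, that satisfies conservation for $r$ and has aggregate $F$ obeys

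$$d\cdot F-\sum_{i\ne j}r_i(j)D_i(j)=\sum_{i,k,j}f_{ik}(j)\,\bigl[d_{ik}+D_k(j)-D_i(j)\bigr].\tag{3}$$

The brackets are nonnegative. Thus, for $f\ge0$, the left side is nonnegative, and it vanishes iff all traffic follows shortest paths. By Theorem 3 of [1], $F$ is loopfree iff this happens for some positive $d$.

Second, suppose that the fractions for $j$ have been specified on a set of nodes, without cycles, and that the links used lead only into this set or to $j$. We *complete* the routing by letting each remaining node use the first link of a path to $j$ with the fewest links. This creates no cycle and no alternate route link.

## An Example with Pairs of Inputs

We begin with a simple mechanism by which two inputs force splitting. The traffic for each of $K$ terminals runs along a common chain and can leave it at any node.

```
 1 ---> 2 ---> ... ---> m ---> u' ---> each terminal
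 |      |               |
 +------+----- ... -----+----> u  ---> each terminal
```

Let $P_s$ be the fraction of one terminal's traffic from node 1 that reaches node $s$. An input at node 1 gives chain flows linear in the $P_s$. An input spread along the chain gives a flow into $u'$ that involves their reciprocals. Bounding both leaves the $P_s$ almost no freedom.

**Theorem 1:** Let $T\ge2$ be even and $0<\varepsilon\le1/784$. Let $B\ge1$ and $m\ge\varepsilon^{-1/2}$ be integers, and put $K=BTm/2$. There is a network with $2K\le n\le5K$ and $2BK\le L\le6BK$, together with $T$ inputs and capacities $C$, such that:

(a) an acyclic routing carries the inputs within $C$, and the total of each input is at most $L$ times the least positive capacity;

(b) every routing that carries the inputs within $(1+\varepsilon)C$ has

$$A\ge\frac{TL}{336\sqrt\varepsilon}.$$

**Proof:** Take $K$ terminals and hubs $u_b,u'_b$ for $1\le b\le B$. Each hub has a link of capacity $1/2$ to each terminal. Put

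$$p_s=1-\frac{s-1}{2m},\qquad1\le s\le m+1.$$

For each $b$ and each $1\le h\le T/2$, take a chain $(b,h)$ with nodes $1,\dots,m$, and regard $u'_b$ as its node $m+1$. Chain node $s$ has a link of capacity $Kp_{s+1}$ to node $s+1$ and a link of capacity $K/(2m)$ to $u_b$. For strong connectivity, add one node with links from all terminals and to the first node of every chain, all of capacity zero. Then $n=2K+2B+1$ and $L=2BK+3K+BT/2$, which lie in the stated ranges.

For every $b$ and every terminal $j$, input $2h-1$ sends one unit to $j$ from node 1 of chain $(b,h)$. Input $2h$ sends $p_s/m$ to $j$ from each node $s\le m$ of that chain.

Let chain node $s$ pass the fraction $p_{s+1}/p_s$ forward, let the hubs deliver directly, and complete the routing. The traffic for $j$ at node $s$ is $p_s$ under input $2h-1$ and $sp_s/m\le p_s$ under input $2h$. Hence the capacities are respected. Each input has total at most $BK$, and the least positive capacity is $1/2$. This proves (a).

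Now take any routing that carries the inputs within $(1+\varepsilon)C$, and fix a chain $(b,h)$. Traffic for $j$ at a hub must go directly to $j$, since it could not leave another terminal. Let $P_s(j)$ be the product of the forward fractions for $j$ at nodes $1,\dots,s-1$.

Input $2h-1$ puts $1-P_{m+1}(j)$ on link $(u_b,j)$, so $P_{m+1}(j)\ge(1-\varepsilon)/2$. In particular, every forward link is used for $j$. Input $2h$ puts $\sum_s(p_s/m)P_{m+1}(j)/P_s(j)$ on $(u'_b,j)$. Hence

$$\frac1m\sum_{s=1}^m\frac{p_s}{P_s(j)}\le\frac{1+\varepsilon}{1-\varepsilon}\le1+3\varepsilon.$$

The capacities of the forward links give $K^{-1}\sum_jP_s(j)/p_s\le1+\varepsilon$ for each $s$. Since $P/p+p/P-2\ge(P-p)^2$ for $P,p\in(0,1]$, we obtain

$$\frac1K\sum_j\frac1m\sum_{s=1}^m(P_s(j)-p_s)^2\le4\varepsilon.\tag{4}$$

Let $a_j$ be the number of nodes of the chain that use both links for $j$. The sequence $P_1(j),\dots,P_m(j)$ consists of at most $a_j+1$ constant runs. The $p_s$ have spacing $1/(2m)$, so a run of length $\ell$ contributes at least $(\ell^3-\ell)/(48m^2)$ to the inner sum in (4). The cubes of the run lengths sum to at least $m^3/(a_j+1)^2$. If $\bar a$ is the average of the $a_j$, convexity gives

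$$(\bar a+1)^{-2}\le\frac1K\sum_j(a_j+1)^{-2}\le192\varepsilon+m^{-2}\le193\varepsilon.$$

Thus $\bar a\ge1/(14\sqrt\varepsilon)-1\ge1/(28\sqrt\varepsilon)$. Summing over the $BT/2$ chains and using $BK\ge L/6$ proves (b). ∎

With $T=2$, $B=1$ and $\varepsilon=m^{-2}$, the network has $O(n)$ links and requires $\Omega(n^2)$ alternate route links. However, the example never forces more than two next hops at a node. Finding the exact dependence on $T$ takes a different construction.

## The Exact Amount of Alternate Routing

We first prove an upper bound. The flows are nonlinear in $\phi$, but the constraints become linear if we hold fixed the proportions in which the $T$ inputs are present at each node. This device is familiar from the pooling problem [6]. The rest is a dimension count of the kind behind (2).

**Theorem 2:** Let $\phi$ be a routing for which $F^\tau=F(\phi,r^\tau)$ is loopfree for $r^\tau$, $1\le\tau\le T$. Then some acyclic routing $\phi'$ gives the same $T$ aggregate flows and satisfies

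$$\bar\alpha(\phi')\le T\left(1+\frac{L-n}{n(n-1)}\right).\tag{5}$$

**Proof:** Let $t^\tau$ solve (1) for $r^\tau$, and let $d^\tau$ be positive lengths for which this traffic follows shortest paths. Let $S$ be the set of triples $(i,k,j)$ with $\phi_{ik}(j)>0$ and with $t_i^\tau(j)>0$ for some $\tau$.

For each $j$, the links in $S$ contain no cycle. Otherwise one input would give positive flow for $j$ all around the cycle. The brackets in (3) would vanish there, and the cycle would have length zero.

To each $x\in\mathbb R^S$ associate the $T$ flows

$$f^\tau_{ik}(j)=x_{ik}(j)\,t^\tau_i(j),\tag{6}$$

taken to be zero outside $S$. Consider the vectors $x\ge0$ for which every $f^\tau$ satisfies conservation for $r^\tau$ and has aggregate $F^\tau$. The restriction of $\phi$ to $S$ is one of them. Choose one whose support $S'$ is minimal.

Let $Q$ be the set of pairs $(i,j)$ such that $(i,k,j)\in S'$ for some $k$. A triple of $S'$ carries positive flow for some input. By conservation, its link ends either at $j$ or at a node $k$ with $(k,j)\in Q$.

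Now let $y$ be a signed vector supported on $S'$. Requiring its flows (6) to satisfy conservation with zero input imposes at most $T|Q|$ linear equations. When these hold, the aggregate of its $\tau$th flow is a circulation, and by (3) it is orthogonal to $d^\tau$. The circulations form a space of dimension $L-n+1$. A directed cycle is not orthogonal to $d^\tau$, so each aggregate is confined to a space of dimension $L-n$.

If $|S'|>T|Q|+T(L-n)$, some such $y\ne0$ has all $T$ aggregates zero. Moving $x$ along $y$ or $-y$ until a component vanishes then contradicts minimality. Hence

$$|S'|\le T|Q|+T(L-n).$$

For $(i,j)\in Q$ put $\phi'_{ik}(j)=x_{ik}(j)/\sum_lx_{il}(j)$, and complete the routing. It is acyclic. The numbers $t^\tau_i(j)\sum_lx_{il}(j)$ solve (1) for $\phi'$ and $r^\tau$, so its flows are those in (6). Finally,

$$A(\phi')=|S'|-|Q|\le(T-1)n(n-1)+T(L-n),$$

which is (5). ∎

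The next theorem shows that the factor $T$ cannot be reduced, even when all the inputs produce the same aggregate flow.

**Theorem 3:** Let $m\ge T\ge2$ and $B\ge2$ be integers. There is a network with $n=B(m+T)$ and $L=B^2mT$, together with inputs $r^1,\dots,r^T$ and a vector $F$, such that:

(a) $F$ is loopfree for each input, and one acyclic routing produces $F$ from each input;

(b) every routing that carries the inputs within $F$ has

$$A\ge(T-1)B(B-1)m^2.$$

**Discussion:** For $B=2$ we have $L<2Tn$ and $A\ge(T-1)n^2/8$. We also have $A\ge nL/16$, so a constant fraction of all routing variables must be positive. Yet each input by itself can produce $F$ with at most $L-n$ alternate route links.

We postpone the proof until after a lemma about the pieces of the network. A *block* has *inner nodes* $1,\dots,m$ and *exits* $m+1,\dots,m+T$. Each inner node $s$ has a link of *span* $a$ to $s+a$, for each $1\le a\le T$. Given weights $q_{s,a}$ on these links, the weight of a path is the product of its link weights. Let $M(q)$ be the $T\times T$ matrix whose $(\tau,c)$ entry is the total weight of the paths from $\tau$ to $m+c$. Put

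$$K=(B-1)m,\qquad\theta=(8K(T+1))^{-m},$$

$$p_a=\theta^{a(a-1)/2}\quad(2\le a\le T),\qquad p_1=1-\sum_{a\ge2}p_a\ge\tfrac12.$$

We write $M(p)$ for the matrix obtained when every link of span $a$ has weight $p_a$.

**Lemma 1:** If $M(q)=M(p)$ and $0\le q_{s,a}\le2Kp_a$ for all $s,a$, then every $q_{s,a}$ is positive.

**Proof:** Fix $a$ and consider the leading $a\times a$ minor. We use the Lindström–Gessel–Viennot lemma [7]. Since the block is acyclic, this minor is the sum, over all systems of $a$ node-disjoint paths joining $\{1,\dots,a\}$ to $\{m+1,\dots,m+a\}$, of the product of the path weights times the sign of the induced permutation.

A system is determined by $(a_1,\dots,a_m)$, where $a_s$ is the span of its link out of $s$, or zero if it does not use $s$. Thus there are at most $(T+1)^m$ systems. The total displacement of the paths is $\sum_sa_s=am$. With $E=ma(a-1)/2$, it follows that

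$$\sum_s\frac{a_s(a_s-1)}2=E+\frac12\sum_s(a_s-a)^2.\tag{7}$$

One system has $a_s=a$ for all $s$; its paths follow the residue classes modulo $a$. Under $p$ its weight is at least $2^{-m}\theta^E$. For every other system the integer in (7) is at least $E+1$. Such a system has weight at most $\theta^{E+1}$ under $p$, and at most $(2K)^m\theta^{E+1}$ under $q$.

If some $q_{s,a}$ is zero, the distinguished system has weight zero under $q$. Equality of the two minors then gives

$$2^{-m}\theta^E\le(T+1)^m\bigl(1+(2K)^m\bigr)\theta^{E+1}\le2\cdot4^{-m}\theta^E.$$

This is false for $m\ge2$. ∎

**Proof of Theorem 3:** Take $B$ blocks. The *targets* of a block are the $K$ inner nodes of the other blocks. Join each exit of a block by an *exit link* to each target of that block. The network is strongly connected and has the stated size.

Define $\phi$ as follows. For each target $j$ of a block, the inner nodes of that block send the fraction $p_a$ over their links of span $a$, and its exits send directly to $j$. Complete the routing. Notice that $\phi_{ik}(k)=1$ for every link $(i,k)$.

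Let $F$ equal $Kp_a$ on links of span $a$ and 1 on exit links. The *main traffic* of input $\tau$ is one unit from node $\tau$ of each block to each of its targets. Under $\phi$ this gives an aggregate flow at most $F$. For each link $(i,k)$, add the deficit on that link to $r_i^\tau(k)$ as *filler traffic*. Then $F(\phi,r^\tau)=F$ for all $\tau$.

Give length $a$ to links of span $a$, and length $T+1-c$ to links leaving exit $m+c$. Within a block, every path from $s$ to $s'$ has length $s'-s$. A path from $s$ that leaves the block has length exactly $m+T+1-s$ on first arriving outside. Consequently:

- the shortest paths from a node of a block to one of its targets are exactly those that stay in the block until their last link;
- the shortest paths between the ends of a link within a block are exactly those that stay in the block.

All traffic under $\phi$ therefore follows shortest paths, which proves (a).

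Suppose that $\phi'$ carries the inputs within $F$. By (3), $d\cdot F(\phi',r^\tau)\ge d\cdot F$. Since $d$ is positive, $F(\phi',r^\tau)=F$, and all traffic under $\phi'$ also follows shortest paths.

Fix a block and a target $j$, and let $q_{s,a}$ be the fractions of $\phi'$ for $j$ in that block. By the description of shortest paths, the link from exit $m+c$ to $j$ carries just two things under input $\tau$: all of its own filler traffic, and the amount $M(q)_{\tau c}$ of main traffic. Its total is the same as under $\phi$. Hence $M(q)=M(p)$.

Next consider the unit of main traffic from node 1 to $j$ under input 1. It can miss an inner node $s$ only by jumping over $s$ on a link of span at least two. There are at most $T^2$ such links, each carrying at most $K\theta$. Since $KT^2\theta\le1/2$, at least half of the unit visits $s$. The bound $F$ on the links out of $s$ now gives $q_{s,a}\le2Kp_a$.

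By Lemma 1, every inner node of the block uses all $T$ of its links for $j$. Summing over blocks, inner nodes and targets gives $A\ge(T-1)BmK$. ∎

**Corollary:** Fix $T\ge2$. Let $\bar\alpha_T(n,L)$ be the smallest bound that can replace the right side of (5) for all networks with $n$ nodes and at most $L$ links. If $n\to\infty$ with $L/n\to\infty$ and $L/n^2\to0$, then $\bar\alpha_T(n,L)\to T$.

**Proof:** Theorem 2 gives the upper bound. For the lower bound, take $B=\lfloor L/(2Tn)\rfloor$ and $m=\lfloor n/B\rfloor-T$. Both tend to infinity, and $Bm=(1-o(1))n$. The network of Theorem 3 has at most $L/2$ links and falls short of $n$ nodes by less than $B$.

Attach each missing node to a fixed old node by two opposite links of length 1 and flow zero. There are still at most $L$ links. The new ones lie on no shortest path between old nodes, so the proof of Theorem 3 applies and gives $A\ge(T-1-o(1))n^2$. ∎

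The inputs in Theorem 3 can be made arbitrarily close to one another. Let $\bar r$ be their average, and replace $r^\tau$ by $(1-\eta)\bar r+\eta r^\tau$, where $0<\eta\le1$. Under $\phi$, the new inputs still produce $F$ along shortest paths. By (3), any routing that carries them within $F$ produces exactly $F$ from each. By linearity it produces $F$ from $\bar r$, and then from each $r^\tau$, so (b) still holds.

## Approximate Realization of the Flows

Both lower bounds force splitting at many nodes, each of which has little effect on any link flow. We now show that, for acyclic routings, all but about $TL$ alternate route links can be removed together at a small cost.

**Theorem 4:** Let $\phi$ be acyclic, let $F^\tau=F(\phi,r^\tau)$, and let $R^\tau$ be the total of input $r^\tau$, $1\le\tau\le T$. Let $0<\varepsilon\le1$ and $U\ge1$. There is a routing $\phi'$, using for each destination only links that $\phi$ uses for it, such that

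$$|F_e(\phi',r^\tau)-F_e^\tau|\le\varepsilon\max(F^\tau_e,\;R^\tau/U)\quad\text{for all links }e\text{ and all }\tau,\tag{8}$$

and, with an absolute implied constant,

$$A(\phi')=O\!\left(TL\,\varepsilon^{-6}\,(\ln2TL)^3\,(1+\ln U)^4\right).$$

**Discussion:** Suppose that $\phi$ carries the inputs within $C$, and that each $R^\tau$ is at most $U$ times the least positive capacity. A link with zero flow under $\phi$ has zero flow under $\phi'$. Thus (8) shows that $\phi'$ carries the inputs within $(1+\varepsilon)C$. The example of Theorem 1 has $U\le L$. It shows that the factor $TL$ is best possible up to logarithms, and that the dependence on $1/\varepsilon$ cannot be made logarithmic.

The proof rests on a bound for the combined sensitivity of a link flow to all the splits in the network.

> **Definition:** A *pair* of an acyclic routing consists of two positive entries $\phi_{ik}(j)$ and $\phi_{il}(j)$ with $k\ne l$. If $w$ is the smaller entry, the two *shifts* of the pair move the amount $w$ from one entry to the other. Pairs are *disjoint* if they share no entry.

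One shift sets the smaller entry to zero, and the other doubles it.

Fix an input and a link $e$. Let $v_i(j)$ be the probability that traffic for $j$ starting at $i$ crosses $e$, with $v_j(j)=0$. Put $v_{ik}(j)=1$ if $(i,k)=e$, and $v_{ik}(j)=v_k(j)$ otherwise. Then

$$v_i(j)=\sum_k\phi_{ik}(j)v_{ik}(j).$$

By acyclicity, $F_e$ is affine in the positive entries at $(i,j)$, with coefficients $t_i(j)v_{ik}(j)$. The two shifts of a pair $\pi$ therefore change $F_e$ by opposite amounts, of magnitude

$$z_\pi=t_i(j)\,w\,|v_{ik}(j)-v_{il}(j)|.$$

**Lemma 2:** Let the routing be acyclic, let the input have total $R$, and suppose $g=F_e>0$. Every family of disjoint pairs satisfies

$$\sum_\pi z_\pi^{3/2}\le4g^{3/2}\ln(R/g).$$

The idea of comparing a linear and a quadratic functional of a spreading mass distribution comes from the solution of the overhang problem by Paterson, Peres, Thorup, Winkler and Zwick [8]. They use the second moment and the mean difference. We use logarithmic functionals, so that $R/g$ enters only through its logarithm.

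**Proof:** For every $i\ne j$, place mass $r_i(j)$ at the point $v_i(j)\in[0,1]$ and label it $(i,j)$. This measure has mass $R$ and first moment $g$.

For each $j$, process the nodes $i\ne j$ in a topological order of the links used for $j$. At step $(i,j)$, divide the mass with that label among the points $v_{ik}(j)$ in the proportions $\phi_{ik}(j)$. Mass sent over $e$ stays at 1 permanently. Mass sent over any other link $(i,k)$ receives the label $(k,j)$. At the end there is mass $g$ at 1 and mass $R-g$ at 0.

If $v_i(j)=0$, the step leaves the measure unchanged, and the pairs at $(i,j)$ have $z_\pi=0$. If $v_i(j)>0$, acyclicity implies that no traffic for $j$ reaching $i$ has already crossed $e$. The mass divided is then exactly $t_i(j)$.

For the current measure $\mu$, define

$$H=\int x\ln x\,d\mu(x),\qquad G=\iint xy\ln\max(x,y)\,d\mu(x)\,d\mu(y).$$

Here and below, a product with a zero factor is taken to be zero. Both functionals are zero at the end. Put $\Lambda=\ln(R/g)$. Initially $H\ge-g\Lambda$ by Jensen's inequality, and $G\ge gH\ge-g^2\Lambda$.

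Consider a step that divides mass $t$ at a point $v>0$. Let $X$ and $Y$ be independent, each equal to $v_{ik}(j)$ with probability $\phi_{ik}(j)$. Their mean is $v$. The increase in $H$ is $tJ$, where

$$J=\mathbb E[X\ln(X/v)-X+v]\ge\mathbb E(\sqrt X-\sqrt v)^2.$$

The inequality follows from $\ln u\le u-1$ with $u=\sqrt{v/X}$.

For a pair at this step, let $x\ge y$ be its two values, and put $\delta=x-y$ and $\sigma=x+y$. Pairs with $\delta=0$ may be omitted. Since the pairs are disjoint,

$$J\ge\sum_\pi\frac w2(\sqrt x-\sqrt y)^2\ge\sum_\pi\frac{w\delta^2}{4\sigma}.\tag{9}$$

The kernel $xy\ln\max(x,y)$ is convex in each variable separately. Indeed, for fixed $y>0$ it is linear for $x\le y$ and convex for $x\ge y$, and its derivative jumps upward at $x=y$. Thus the terms of $G$ that couple the divided mass to the rest cannot decrease. Writing $2\ln\max(x,y)=\ln x+\ln y+|\ln(x/y)|$, we find that the increase in $G$ is at least

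$$t^2\Bigl(\mathbb E[XY\ln\max(X,Y)]-v^2\ln v\Bigr)=t^2\Bigl(vJ+\tfrac12\mathbb E\bigl[XY\,|\ln(X/Y)|\bigr]\Bigr).$$

Each pair satisfies $v\ge w\sigma$ and $xy\ln(x/y)\ge y\delta$. Together with (9), this shows that the increase in $G$ is at least

$$t^2\sum_\pi w^2\left(\frac{\delta^2}4+y\delta\right)\ge\frac14\sum_\pi t^2w^2\delta\sigma.$$

Summing the increases in $H$ and $G$ over all steps gives

$$\sum_\pi\frac{tw\delta^2}{\sigma}\le4g\Lambda,\qquad\sum_\pi t^2w^2\delta\sigma\le4g^2\Lambda.$$

The product of corresponding terms is $z_\pi^3$, so the Cauchy–Schwarz inequality completes the proof. ∎

**Proof of Theorem 4:** We remove one alternate route link at a time, controlling the error with the hyperbolic cosine potential of Spencer [9]. Zero inputs may be discarded. Put

$$c=TL,\qquad\lambda=\frac{2\ln2c}{\varepsilon}>1,\qquad W=12(1+\ln U),\qquad N_0=\left\lceil c\,(12\lambda/\varepsilon)^3(4W)^4\right\rceil.$$

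The number $N_0$ has the order stated in the theorem.

Let $\Phi$ be the set of routings whose positive entries are among those of $\phi$. They are all acyclic. For each of the $c$ indices $\gamma=(\tau,e)$ and each $\psi\in\Phi$, let

$$C_\gamma=\max(F_e^\tau,R^\tau/U),\qquad y_\gamma(\psi)=F_e(\psi,r^\tau)/C_\gamma,$$

$$\Psi(\psi)=\sum_\gamma2\cosh\bigl(\lambda[y_\gamma(\psi)-y_\gamma(\phi)]\bigr).$$

If $\ln\Psi(\psi)\le\lambda\varepsilon$, then $\psi$ satisfies (8).

Let $M_N$ be the minimum of $\ln\Psi$ over the nonempty compact set $\{\psi\in\Phi:A(\psi)\le N\}$. For $N\ge A(\phi)$ we have $M_N=\ln2c=\lambda\varepsilon/2$. We claim that if $N>N_0$ and $M_N\le\lambda\varepsilon$, then

$$M_{N-1}\le M_N+2\lambda^2(4W)^{4/3}c^{1/3}N^{-4/3}.\tag{10}$$

The sum of these increments over all $N>N_0$ is at most

$$6\lambda^2(4W)^{4/3}(c/N_0)^{1/3}\le\lambda\varepsilon/2.$$

Downward induction then gives $M_{N_0}\le\lambda\varepsilon$, which proves the theorem.

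To prove (10), let $\psi$ attain $M_N$. We may assume $A(\psi)=N$, since otherwise $M_{N-1}=M_N$. Because $\lfloor\alpha/2\rfloor\ge(\alpha-1)/2$, the routing $\psi$ has a family of at least $N/2$ disjoint pairs. Let $z_{\gamma\pi}$ be the magnitude of the change in $y_\gamma$ under a shift of $\pi$. Since $y_\gamma=y_\gamma(\psi)\le1+\varepsilon\le2$, Lemma 2 gives

$$\sum_\pi z_{\gamma\pi}^{3/2}\le4y_\gamma^{3/2}\ln(U/y_\gamma)\le W.\tag{11}$$

If $y_\gamma=0$, the sum is zero, because both shifts leave the flow nonnegative.

Call $\pi$ *good* if $z_{\gamma\pi}\le1/\lambda$ for every $\gamma$. By (11), at most $cW\lambda^{3/2}\le N/4$ pairs are not good. Hence at least $N/4$ are good.

Let $\omega_\gamma$ be the fraction of $\Psi(\psi)$ contributed by index $\gamma$, and put $V_\pi=\sum_\gamma\omega_\gamma z_{\gamma\pi}^2$. Subadditivity and concavity of $x^{3/4}$, together with (11), give

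$$\sum_\pi V_\pi^{3/4}\le W\sum_\gamma\omega_\gamma^{3/4}\le Wc^{1/4}.$$

Some good pair therefore has $V_\pi\le(4Wc^{1/4}/N)^{4/3}$.

Let $\psi^-$ be the shift of this pair that deletes its smaller entry, and let $\psi^+$ be the other shift. We have $\cosh(a+b)+\cosh(a-b)=2\cosh a\cosh b$, and $\cosh b\le1+b^2$ for $|b|\le1$. Hence

$$\Psi(\psi^-)+\Psi(\psi^+)\le2\Psi(\psi)(1+\lambda^2V_\pi).$$

Since $A(\psi^+)\le N$, minimality gives $\Psi(\psi^+)\ge\Psi(\psi)$. It follows that

$$\Psi(\psi^-)\le\Psi(\psi)(1+2\lambda^2V_\pi).$$

As $A(\psi^-)=N-1$, taking logarithms yields (10). ∎

Theorems 1 and 4 place the best exponent of $1/\varepsilon$ between $1/2$ and $6$, and we have not determined it. We also do not know whether Theorem 4 holds without the dependence on $U$, or for routings with cycles.

## References

1. R. G. Gallager, "Loops in Multicommodity Flows", Proc. IEEE Conf. on Decision and Control, 1977.

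2. R. G. Gallager, "A Minimum Delay Routing Algorithm Using Distributed Computation", IEEE Trans. Commun., Vol. COM-25, 1977, pp. 73–85.

3. C. Zhang, Y. Liu, W. Gong, J. Kurose, R. Moll and D. Towsley, "On Optimal Routing with Multiple Traffic Matrices", Univ. of Massachusetts CMPSCI Tech. Report 04-60; also Proc. IEEE INFOCOM, 2005.

4. E. A. Feinberg and A. Shwartz, "Constrained Discounted Dynamic Programming", Math. Oper. Res., Vol. 21, 1996.

5. G. Montúfar and J. Rauh, "Geometry of Policy Improvement", arXiv:1704.01785, 2017.

6. C. A. Haverly, "Studies of the Behavior of Recursion for the Pooling Problem", ACM SIGMAP Bulletin, No. 25, 1978.

7. B. Lindström, "On the Vector Representations of Induced Matroids", Bull. London Math. Soc., Vol. 5, 1973; I. Gessel and G. Viennot, "Binomial Determinants, Paths, and Hook Length Formulae", Adv. Math., Vol. 58, 1985.

8. M. Paterson, Y. Peres, M. Thorup, P. Winkler and U. Zwick, "Maximum Overhang", Amer. Math. Monthly, Vol. 116, 2009; arXiv:0707.0093.

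9. J. Spencer, "Balancing Games", J. Combin. Theory Ser. B, Vol. 23, 1977.
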